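\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\title{Binless Learning of Optimal Auctions from Finite-Rank Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revenue-optimal mechanisms for several items can be learned from polynomially many samples when the item values are independent. Existing analyses round the values to bins and need order $\eps^{-4}$ samples to come within $\eps$ of the optimal revenue, while the lower bounds are of order $\eps^{-2}$. In this paper, we close the gap by not choosing a bin width. We fit one observable operator model, of the kind studied by Wu and No\'e, that is accurate at all resolutions at once, and prove that optimal revenue is stable under the errors of such a model. For one buyer with $d$ parameters and any Lipschitz valuation, $\tilde O(k^2d/\eps^2)$ samples suffice when the prior has rank $k$. For mixtures of $k$ product distributions, the worst-case sample complexity is $\tilde\Theta(kd/\eps^2)$. The exponent $2$ is new already for independent items. We also attain it for several independent bidders, with approximate Bayesian incentive compatibility.
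\end{abstract}

\section{Introduction}

Over the past decade, learning a revenue-optimal mechanism from samples of the buyers' values has become a standard problem of learning theory \cite{CR}. For single-parameter buyers it is understood up to logarithmic factors: with values in $[0,1]$, an additive error $\eps$ costs order $\eps^{-2}$ samples \cite{HMR,GHZ}. Much less is known about selling $d$ items. An optimal mechanism may need an infinite menu of lotteries \cite{DDT}, and under arbitrary correlation even one buyer requires exponentially many samples \cite{DHN}. Gonczarowski and Weinberg \cite{GW} proved that polynomially many samples suffice for independent items. Their polynomial was reduced in \cite{GHTZ}, and learnability was extended to certain graphical and latent factor models in \cite{BCD,CD22}.

These upper bounds pass through a bin width, or through a transport distance that plays the same role. Rounding values to bins of width $h$ can cost order $\sqrt h$ in revenue, because prices must be discounted to keep the buyer from switching to much cheaper options \cite{BBHM,MP}. Learning the rounded product distribution in total variation from $n$ samples costs order $\sqrt{d/(hn)}$. The best choice of $h$ gives $\tilde O(d/\eps^4)$ samples. Tolerating an incentive error $\eps$ allows $h\approx\eps$, which still leaves $\eps^{-3}$. The exponent $2$ is known for restricted families such as item prices \cite{MR,CD17,TW}, but these need not contain a near-optimal mechanism. To our knowledge, it has remained open whether the optimal multi-item mechanism can be learned at the single-item rate, even for one buyer with independent values.

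A second difficulty is correlation through hidden variables, such as the market segment of the buyer. The hidden components may be unidentifiable, and the values may have no density. Wu and No\'e \cite{WN} met the choice of bins in a different setting, that of learning an observable operator model (OOM) of a continuous process. They observed that an OOM keeps its dimension under every binning. The bins can therefore be shrunk to points, provided that the model is judged by the expectations it assigns and not by its density. They proved that the resulting binless model is consistent for each fixed test function. This does not yet suffice for mechanism design, where the test function is a discontinuous payment rule chosen after seeing the data.

The aim of this paper is to determine the dependence on $\eps$ in multi-item mechanism design. We first learn a single OOM that is accurate at every resolution. We then split the payment rule of a near-optimal mechanism into pieces at different scales, and show that the fine pieces have small expectation. Each piece is estimated at its own resolution, and each scale contributes the same error of order $n^{-1/2}$. This gives bounds that are tight up to logarithms for one buyer, and the optimal exponent of $\eps$ for several bidders.

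\section{Preliminaries}

\subsection{Notation}

Types lie in $\cO=[0,1]^d$, and Lipschitz constants refer to the maximum norm. We write $Pf=\int f\,dP$. A \emph{level-$j$ interval} is one of the $2^j$ dyadic intervals that partition $[0,1]$, and a \emph{level-$j$ cube} is a product of $d$ of them. A \emph{level-$j$ function} is constant on each such cube. The notation $\tilde O$ hides factors polylogarithmic in the parameters, including the inverse failure probability.

We compare distributions on $\cO$ by
\begin{equation}\label{eq:Delta}
\Delta(P,Q)=\sup\Big\{\big|\sqrt{Pg}-\sqrt{Qg}\big| \;:\; g:\cO\to[0,1]\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
This distance is at most the Hellinger distance, and at most the square root of the $1$-Wasserstein distance.

\subsection{Observable operator models}

We use OOMs \cite{Jaeger,WN} whose operators may depend on the coordinate. A probability measure $P$ on $\cO$ has \emph{rank at most $k$} if
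\begin{equation}\label{eq:oom}
P(B_1\times\dots\times B_d)=\boldsymbol\omega\,\boldsymbol\Xi_1(B_1)\cdots\boldsymbol\Xi_d(B_d)\,\boldsymbol\sigma ,
\end{equation}
where $\boldsymbol\omega\in\mathbb R^{1\times k}$, $\boldsymbol\sigma\in\mathbb R^{k\times1}$, and each $\boldsymbol\Xi_i$ is a $k\times k$ matrix of finite signed measures on $[0,1]$. Rank one means independent coordinates. A hidden Markov model with $k$ states and arbitrary emissions has rank at most $k$. A mixture of $k$ product distributions has the form \eqref{eq:oom} with diagonal operators.

Throughout, $\cP$ is one of two classes, and $\kappa$ counts the free entries of an operator. Either $\cP$ consists of all priors of rank at most $k$ and $\kappa=k^2$, or it consists of all mixtures of at most $k$ product distributions and $\kappa=k$.

\subsection{Menus}

There is a finite set $\cX$ of outcomes, whose size does not enter our bounds. A buyer of type $v$ has value $V(v,x)$ for outcome $x$, extended linearly to lotteries. The null outcome $\emptyset$ has value $0$.

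A \emph{menu} $M$ is a closed set of pairs $(x,p)$ containing $(\emptyset,0)$, where $x$ is a lottery and $p\in[0,1]$ is a price. The buyer picks a pair maximizing $V(v,x)-p$, so a menu is exactly truthful and individually rational. We write $\Rev^+(M,P)$ and $\Rev^-(M,P)$ for the expected payment when ties are broken for and against the seller, and set
\[
\OPT(P)=\sup_M\Rev^+(M,P).
\]
For $s\in(0,1]$, the menu $sM$ is obtained by multiplying all prices in $M$ by $s$.

\section{Binless learning of priors}

\subsection{Algorithm}

Let $P_n$ be the empirical distribution of the sample. Let $\cA_j$ be the family of all sets
\[
\bigcup\big\{C\text{ a level-$j$ cube}: P'(C)>t\,P''(C)\big\},\qquad P',P''\in\cP,\quad t\ge1,
\]
and define the discrepancy at level $j$ by
\[
D_j(P,Q)=\max_{A\in\cA_j}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big| .
\]
Algorithm \ref{alg:prior} asks one OOM to pass a test at every level.

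\begin{algorithm}[Learning a binless prior]\label{alg:prior}
The input is a sample of size $n\ge2$ and a failure probability $\beta\in(0,1)$.
\begin{enumerate}
\item Set $J=\lceil\log_2n\rceil$ and $\rho^2=\frac4n\big(5d\kappa\log(175dn)+\log(8/\beta)\big)$.
\item Find $\hat P\in\cP$ with $D_j(\hat P,P_n)\le2^{j/2}\rho$ for all $j\ge1$. If there is none, take any member of $\cP$.
\item Make the operators atomic by moving the mass of each level-$J$ interval to its midpoint.
\item Return $\hat P$ and the least integer power of two $\eta=2^{-K}$ with $\eta\ge3\rho\sqrt J$.
\end{enumerate}
\end{algorithm}

The tests with $j\ge J$ are vacuous, so Step 3 preserves all the constraints. Its only purpose is to make the support finite. At that resolution there are at least as many intervals as samples, and no attempt is made to estimate a density.

\subsection{Theoretical analysis}

The analysis rests on two assumptions, of which the second is needed only from Section \ref{sec:mech} on.

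\begin{assumption}\label{as:prior}
The samples are drawn independently from an unknown $P\in\cP$.
\end{assumption}

\begin{assumption}\label{as:value}
The valuation $V$ is known. For each outcome $x$, the function $V(\cdot,x)$ is $1$-Lipschitz and at most $1$.
\end{assumption}

Assumption \ref{as:prior} involves no smoothness, no separation of components and no lower bound on singular values. Assumption \ref{as:value} is, after rescaling, the Lipschitz condition of \cite{GW}. It allows negative values. The accuracy of the binless prior is as follows (see Appendix \ref{app:prior} for the proof).

\begin{theorem}\label{thm:prior}
Under Assumption \ref{as:prior}, with probability at least $1-\beta$,
\[
\Delta(\hat P,P)\le3\rho\sqrt J\le\eta .
\]
\end{theorem}

Thus $\Delta(\hat P,P)=\tilde O(\sqrt{\kappa d/n})$. Bounding $\Delta$ by the square root of the Wasserstein error would give only $n^{-1/4}$, and the Hellinger error need not tend to zero.

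\begin{remark}\label{rem:product}
For independent coordinates one can simply take for $\hat P$ the product of the empirical marginals, which is the rank-one case of the binless model. It satisfies $\E\,\Delta(\hat P,P)^2\le(2dJ+1)/n$.
\end{remark}

\section{Binless learning of optimal mechanisms}\label{sec:mech}

\subsection{Learning for one buyer}

The main step of the paper is that optimal revenue is Lipschitz with respect to $\Delta$, up to one logarithm. This holds for arbitrary priors (see Appendix \ref{app:stable}).

\begin{theorem}\label{thm:stable}
Let Assumption \ref{as:value} hold. Let $P,Q$ be any distributions on $\cO$ with $\Delta(P,Q)\le\eta=2^{-K}$, where $K\ge2$ is an integer. If $\Rev^+(M,Q)\ge\OPT(Q)-\eta$, then
\begin{equation}\label{eq:stable}
\Rev^-\big((1-2\eta)M,\,P\big)\ge\OPT(Q)-11K\eta .
\end{equation}
Consequently $|\OPT(P)-\OPT(Q)|\le11K\eta$.
\end{theorem}

The reason is that near-optimality limits how the buyer responds to discounts. After a discount $\delta$, the list price of the chosen entry can only go up. On average it goes up by $O(\delta)$, since otherwise the discounted menu would beat the optimum. The part of the payment rule at scale $\delta$ is therefore nonnegative, has Lipschitz constant $O(1/\delta)$, and has mean $O(\delta)$. The distance $\Delta$ charges the geometric mean of the last two quantities, which does not depend on $\delta$.

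Theorem \ref{thm:stable} suggests the following procedure: \emph{run Algorithm \ref{alg:prior}, compute an optimal menu $\hat M$ for $\hat P$ by linear programming, and offer $(1-2\eta)\hat M$.} If $\eta>1/4$, offer only the null outcome.

\begin{theorem}\label{thm:single}
Under Assumptions \ref{as:prior} and \ref{as:value}, with probability at least $1-\beta$ the offered menu earns at least $\OPT(P)-66\rho J^{3/2}$, however the buyer breaks ties. Hence $\tilde O(\kappa d/\eps^2)$ samples suffice for revenue $\OPT(P)-\eps$.
\end{theorem}

For mixtures, and in particular for independent items, this cannot be improved in any of the three parameters beyond logarithms (see Appendix \ref{app:lower}).

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for every learner that maps $n$ samples to a menu $M$.
\begin{enumerate}
\item[(i)] If $\lceil\log_2k\rceil\le d/2$, there is a valuation satisfying Assumption \ref{as:value}, independent of the learner, such that for some mixture $P$ of $k$ product distributions
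\[
\E\big[\OPT(P)-\Rev^+(M,P)\big]\ge c_0\min\{1,\sqrt{kd/n}\}.
\]
\item[(ii)] For a unit-demand buyer, the expected loss is at least $c_0\min\{1,\sqrt{d/n}\}$ for some prior of rank at most two.
\end{enumerate}
\end{theorem}

\subsection{Learning for several bidders}\label{sec:multi}

Now consider $N$ bidders with independent types $v_l\sim P_l\in\cP$. Their valuations $V_l$ satisfy Assumption \ref{as:value} and take values in $[0,1]$. We assume that the seller can \emph{exclude} any bidder from an outcome, for instance by withholding that bidder's items. An excluded bidder gets value zero, and the others are unaffected.

A mechanism is \emph{$\gamma$-BIC} if no type gains more than $\gamma$ in expectation by misreporting when the others are truthful. It is BIC if this holds with $\gamma=0$. The benchmark $\OPT_{\rm BIC}$ is the supremum of the revenues of BIC mechanisms that give every type nonnegative expected utility.

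A mechanism designed for estimated priors cannot be used directly, since one bidder's reports affect the incentives of all the others. We place an interface between each bidder and the mechanism. Let $A$ be a BIC mechanism for priors $Q_1,\dots,Q_N$. The \emph{surrogates} of bidder $l$ are the level-$J$ cubes $t$ with $w_l(t):=Q_l(t)>0$, and $T_l$ is the set of surrogates. Submitting $t$ means giving $A$ a report drawn from $Q_l(\cdot\mid t)$. Let $W_l(v,t)\in[0,1]$ be the expected value to type $v$ of submitting $t$, when the other reports follow their priors $Q_{l'}$.

An \emph{interface} $I$ offers each type $v$ a price $p(v)\in[0,1]$ and a lottery over pairs $(t,\mathrm{in})$ and $(t,\mathrm{out})$. The first pair is worth $W_l(v,t)$. The second submits $t$ but excludes the bidder, and is worth $0$. Each type must weakly prefer its own offer to every other offer and to utility zero. Under a prior for $v$, we write $\rev(I)$ for the expected price and $\mu_I$ for the law of the submitted surrogate. An average of interfaces is an interface.

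Every cost function $c:T_l\to\mathbb R$ yields an interface $I_c$. Shift $c$ so that its minimum is $0$, attained at $t_0$. Consider the one-buyer problem with prior $Q_l$, outcomes $T_l\cup\{\emptyset\}$ and values $W_l(v,t)-c(t)$. Take a menu within $\eta$ of optimal and multiply its prices by $1-2\eta$. Then read $t$ as $(t,\mathrm{in})$ and $\emptyset$ as $(t_0,\mathrm{out})$, and add to each price the expected cost of the entry. A measurable choice of best entry for each type defines $I_c$.

\begin{algorithm}[Learning an auction]\label{alg:multi}
The input is $2n$ samples of each bidder's type.
\begin{enumerate}
\item Apply Algorithm \ref{alg:prior} with failure probability $\beta/(2N)$ to $n$ samples of each bidder. Call the outputs $Q_1,\dots,Q_N$, and set $\lambda=13K\eta$.
\item On their finite supports, compute a revenue-optimal BIC mechanism $A$ with nonnegative interim utilities and interim prices in $[0,1]$. Let $R_l$ be the expected payment of bidder $l$.
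\item For each $l$, let $\Phi_l$ consist of the functions $t_l\mapsto\pm\E\,V_{l'}(y,A(t_l,t_{-l}))$. Here $l'\ne l$, the profile $t_{-l}$ of other surrogates is arbitrary, and $y$ is the centre of any level-$J$ cube. Set $E_l=\{0\}\cup\Phi_l$ and define
\[
G_0(I,v)=R_l-\lambda-p(v),\qquad G_\phi(I,v)=\E_{t\sim I(v)}\phi(t)-w_l\phi .
\]
\item Let $v^1,\dots,v^n$ be the unused samples of bidder $l$. For $s=1,\dots,n$, form the probability vector
\[
\theta_s(e)\propto\exp\Big(\sqrt{\tfrac{\log|E_l|}{2n}}\sum_{s'<s}G_e(I^{s'},v^{s'})\Big),\qquad e\in E_l,
\]
and set $I^s=I_c$ for $c=\sum_{\phi\in\Phi_l}\theta_s(\phi)\phi/\theta_s(0)$. Let $\bar I_l$ be the average of $I^1,\dots,I^n$.
\item On reports $v_1,\dots,v_N$, draw surrogates from the $\bar I_l(v_l)$, run $A$, and exclude the bidders marked out. Charge bidder $l$ the fraction $a_l(v_l)$ of the reported value for the realized result. Here $a_l(v)$ is the price of the offer $\bar I_l(v)$ divided by its worth to $v$, with $0/0=0$.
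\end{enumerate}
\end{algorithm}

This procedure retains the exponent $2$ (see Appendix \ref{app:multi}).

\begin{theorem}\label{thm:multi}
For $\eps\in(0,1)$, a sample size $n=\tilde O\big(N^2d(\kappa+N^3)/\eps^2\big)$ suffices for the following. With probability at least $1-\beta$, the output of Algorithm \ref{alg:multi} is ex post individually rational, is $\eps$-BIC under the true priors, and has revenue at least $\OPT_{\rm BIC}-\eps$.
\end{theorem}

The exponent of $\eps$ is optimal here too. The proof of Theorem \ref{thm:lower}(ii) tolerates approximate truthfulness.

\subsection{Comparison with related methods}

The closest results are \cite{GW,GHTZ}, and the robustness theorems of \cite{BCD}. The discount is Nisan's device, reported in \cite{BBHM}, and its version with costs is due to Madar\'asz and Prat \cite{MP}. Those arguments use one discount and lose the square root of the perturbation. The new step in Theorem \ref{thm:stable} is to compare a geometric sequence of discounts and to use optimality to bound the differences between them. The distance $\Delta$ combines Hellinger and transport behaviour, as does the Hellinger--Kantorovich distance \cite{LMS}, but we use no result about the latter.

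Some use of optimality is needed, because payments do not converge uniformly over all menus. Consider two additive items and any function $\phi:[0,1]\to[0,1]$, and offer the probabilities $(t,\phi(t))$ at price $(t^2+\phi(t))/2$. A buyer with $v_2=1/2$ chooses $t=v_1$. Payments are thus essentially arbitrary along a single line, and uniform laws based on the linear VC dimension \cite{CD17,HMS} do not apply.

Algorithm \ref{alg:prior} takes from \cite{WN} the class of operator models, which keep their dimension under all binnings. Where they use a spectral fit, we use a minimum-distance fit in the manner of Yatracos \cite{Yat}, so that the output is nonnegative and needs no conditioning assumption. Low-rank histograms at a single resolution are analysed in \cite{VL}, the Hellinger analysis of empirical products appears in \cite{GHTZ}, and dyadic decompositions are standard for Wasserstein rates \cite{SP}. Surrogates and dummy bidders come from \cite{HKM,DW}, and online learning of their dual prices is used in \cite{DHKN}.

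Our bounds concern samples only. The fit in Algorithm \ref{alg:prior} and the linear programs may take exponential time. For several bidders, we obtain neither exact BIC nor a guarantee in dominant strategies.

\section{Applications}

We spell out the one-buyer bounds in three settings, with item values in $[0,1]$.

\paragraph{Unit-demand and additive buyers}
A unit-demand buyer has $V(v,i)=v_i$. With independent values, the optimal menu of lotteries is learned to error $\eps$ from $\tilde O(d/\eps^2)$ samples. An additive buyer satisfies Assumption \ref{as:value} after division by $d$, so $\tilde O(d^3/\eps^2)$ samples give error $\eps$ in the original units. The same bound covers additive values subject to any feasibility constraint.

\paragraph{Hidden segments and hidden Markov tastes}
Suppose that the buyer belongs to one of $k$ unobserved segments, and that values are independent within each segment. Then the bounds above are multiplied by $k$. If the values are emitted by a hidden Markov chain with $k$ states running along the items, they are multiplied by $k^2$. The hidden states need not be identifiable.

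\paragraph{Restricted menus and production costs}
The proof of Theorem \ref{thm:stable} only compares a menu with its own discounts. It therefore holds within any family of menus closed under discounting, with $\OPT$ taken over that family. For unit-demand item pricing, this gives $\tilde O(\kappa d/\eps^2)$ samples, which extends the setting of \cite{TW} to correlated priors. If outcome $x$ costs the seller $c(x)\ge0$, with $c(\emptyset)=0$, then applying the results to $V-c$ gives the same bounds for profit.

\section{Conclusion}

We have shown that optimal multi-item mechanisms can be learned at the single-item rate in $\eps$, both for independent items and for priors of finite rank. The proof combines a binless model of the prior with a decomposition of near-optimal payments across discounts. It remains to settle the factor $k$ between our upper and lower bounds for general OOMs, the optimal powers of $d$ for additive buyers and of $N$ for several bidders, and the case of dominant strategies.

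\clearpage
\appendix
\numberwithin{equation}{section}
\part*{Supplementary Information}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:prior}}\label{app:prior}

We use two published facts.
\begin{itemize}
\item \emph{Sign patterns} \cite[Corollary 2.1]{GJ}. A list of $m\ge q$ polynomials of degree at most $D$ in $q$ real variables takes at most $(8eDm/q)^q$ sign patterns in $\{-,0,+\}^m$. Together with the trivial bound $3^m$, this gives at most $(8eDm)^q$ patterns for all $m\ge1$.
\item \emph{Relative deviations} \cite[Theorem 5.1]{BBL}. Suppose that a family of sets has at most $S$ traces on any $2n$ points, and put $r=2\sqrt{\log(4S/\delta)/n}$. With probability at least $1-\delta$, all its members satisfy $P(A)-P_n(A)\le r\sqrt{P(A)}$. The same holds with $P$ and $P_n$ interchanged. Hence, with probability at least $1-2\delta$, all its members satisfy $|\sqrt{P(A)}-\sqrt{P_n(A)}|\le r$.
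\end{itemize}

\paragraph{Part (1)}
We first show that the true prior passes all the tests. By \eqref{eq:oom}, the masses of all level-$j$ cubes are determined by $\boldsymbol\omega$, $\boldsymbol\sigma$ and the operators of the level-$j$ intervals. These are $d\kappa2^j+2k$ real numbers. For each cube $C$, the quantity $P'(C)-tP''(C)$ is thus a polynomial of degree at most $d+3$ in at most $5d\kappa2^j$ variables. The number $S_j$ of traces of $\cA_j$ on $2n$ points therefore satisfies
\[
\log S_j\le5d\kappa2^j\log\big(16e(d+3)n\big)\le5d\kappa2^j\log(175dn).
\]
Apply the relative deviation bound with $\delta=\beta2^{-j-1}$, and note that $\log(2^{j+3}/\beta)\le2^j\log(8/\beta)$. A union bound shows that, with probability at least $1-\beta$,
\[
D_j(P,P_n)\le2^{j/2}\rho\qquad\text{for all }j\ge1 .
\]
On this event Step 2 is feasible, and the triangle inequality gives $D_j(P,\hat P)\le2\cdot2^{j/2}\rho$.

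\paragraph{Part (2)}
Next we pass from $\cA_j$ to all level-$j$ functions $f$ with values in $[0,1]$. For $a,b\ge0$,
\[
(\sqrt a-\sqrt b)_+^2=\sup_{t\ge1}\,(1-1/t)(a-tb).
\]
Let $A_t\in\cA_j$ be the union of the cubes with $P(C)>t\hat P(C)$. Then $Pf-t\hat Pf\le P(A_t)-t\hat P(A_t)$. Using the identity on both sides gives $(\sqrt{Pf}-\sqrt{\smash[b]{\hat Pf}})_+^2\le D_j(P,\hat P)^2$. The roles of $P$ and $\hat P$ can be exchanged, so
\begin{equation}\label{eq:level}
\Big(\sqrt{Pf}-\sqrt{\hat Pf}\Big)^2\le4\cdot2^j\rho^2 .
\end{equation}

\paragraph{Part (3)}
Let $g:\cO\to[0,1]$ be $1$-Lipschitz, and let $g^{(j)}(v)$ be its infimum over the level-$j$ cube containing $v$. Then
\[
g=g^{(0)}+\sum_{j=1}^J\big(g^{(j)}-g^{(j-1)}\big)+\big(g-g^{(J)}\big).
\]
The first term is a nonnegative constant. The $j$th summand is a level-$j$ function with values in $[0,2^{1-j}]$. The last term has values in $[0,2^{-J}]$.

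For nonnegative numbers, the triangle inequality in Euclidean space gives
\begin{equation}\label{eq:subadd}
\Big(\sqrt{\textstyle\sum_ja_j}-\sqrt{\textstyle\sum_jb_j}\Big)^2\le\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2 .
\end{equation}
Apply this to the expectations of the terms above, and use \eqref{eq:level} on each rescaled summand. Since $2^{-J}\le1/n\le\rho^2$,
\[
\Big(\sqrt{Pg}-\sqrt{\hat Pg}\Big)^2\le\sum_{j=1}^J2^{1-j}\cdot4\cdot2^j\rho^2+2^{-J}\le9J\rho^2 .
\]
This proves the theorem.

\paragraph{Part (4)}
We finally verify Remark \ref{rem:product}. By \eqref{eq:subadd}, the left side of \eqref{eq:level} is at most $H_j^2=\sum_C\big(\sqrt{P(C)}-\sqrt{\smash[b]{\hat P(C)}}\big)^2$, summed over level-$j$ cubes. Squared Hellinger distance is subadditive over products. For each marginal it is at most the $\chi^2$ divergence of the empirical law from the true law, whose expectation is at most $2^j/n$. Hence $\E H_j^2\le d2^j/n$, and Part (3) gives $\E\Delta^2\le(2dJ+1)/n$. \qed

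\subsection{Proof of Theorems \ref{thm:stable} and \ref{thm:single}}\label{app:stable}

\paragraph{Part (1)}
We first smooth the payment rule. Define
\[
U(v,s)=\max_{(x,p)\in M}\{V(v,x)-sp\},
\]
which is $1$-Lipschitz in $v$. Let $p^+(v,s)$ and $p^-(v,s)$ be the largest and smallest list price $p$ among the maximizers. These functions are semicontinuous in $v$, and $\Rev^\pm(sM,Q)=s\,Qp^\pm(\cdot,s)$. For $s<s'$, evaluating each maximizer at the other discount gives
\begin{equation}\label{eq:sandwich}
p^+(v,s')\le\frac{U(v,s)-U(v,s')}{s'-s}\le p^-(v,s).
\end{equation}
For $j=2,\dots,K$, put $\delta_j=2^{-j}$ and
\[
f_j(v)=\frac{U(v,1-2\delta_j)-U(v,1-\delta_j)}{\delta_j}.
\]
The function $f_j$ is $(2/\delta_j)$-Lipschitz. By \eqref{eq:sandwich}, it lies between $p^+(\cdot,1-\delta_j)$ and $p^-(\cdot,1-2\delta_j)$. Since $2\delta_j=\delta_{j-1}$, it follows that
\begin{equation}\label{eq:mono}
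0\le p^+(\cdot,1)\le f_K\le f_{K-1}\le\dots\le f_2\le1 .
\end{equation}

\paragraph{Part (2)}
We now use near-optimality. By \eqref{eq:mono}, $Qf_j\ge\Rev^+(M,Q)\ge\OPT(Q)-\eta$. In the other direction, $(1-2\delta_j)M$ is itself a menu. As $\OPT(Q)\le1$ and $\delta_j\le1/4$,
\[
Qf_j\le Qp^-(\cdot,1-2\delta_j)\le\frac{\OPT(Q)}{1-2\delta_j}\le\OPT(Q)+4\delta_j .
\]
For $3\le j\le K$, the difference $g_j=f_{j-1}-f_j$ therefore has values in $[0,1]$, is $(3/\delta_j)$-Lipschitz, and satisfies
\begin{equation}\label{eq:smallmean}
Qg_j\le8\delta_j+\eta\le9\delta_j .
\end{equation}

\paragraph{Part (3)}
Let $g:\cO\to[0,1]$ be $L$-Lipschitz with $L\ge1$. Applying \eqref{eq:Delta} to $g/L$ gives $|\sqrt{Pg}-\sqrt{Qg}|\le\eta\sqrt L$, and hence
\[
|Pg-Qg|\le2\eta\sqrt{L\,Qg}+L\eta^2 .
\]
For $f_2$ we have $L=8$ and $\eta\le1/4$, so the right side is at most $8\eta$. For $g_j$, by \eqref{eq:smallmean}, it is at most $2\sqrt{27}\,\eta+3\eta^2/\delta_j$. Since $f_K=f_2-\sum_{j=3}^Kg_j$ and $\sum_{j\le K}1/\delta_j\le2/\eta$,
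\[
|Pf_K-Qf_K|\le8\eta+11(K-2)\eta+6\eta=(11K-8)\eta .
\]
Finally, $p^-(\cdot,1-2\eta)\ge f_K$, so
\[
\Rev^-\big((1-2\eta)M,P\big)\ge Pf_K-2\eta\ge\OPT(Q)-\eta-(11K-8)\eta-2\eta .
\]
This proves \eqref{eq:stable}. A menu $M$ as in the theorem always exists, so $\OPT(P)\ge\OPT(Q)-11K\eta$. Exchanging $P$ and $Q$ completes the proof of Theorem \ref{thm:stable}.

\paragraph{Part (4)}
We deduce Theorem \ref{thm:single}. If $\eta>1/4$, then $66\rho J^{3/2}>1$ and there is nothing to prove. Otherwise, on the event of Theorem \ref{thm:prior}, apply both conclusions of Theorem \ref{thm:stable} with $Q=\hat P$. The loss is at most $22K\eta$. We have $n^{-1/2}\le\eta\le6\rho\sqrt J$, so $K\le J/2$ and the loss is at most $66\rho J^{3/2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use Assouad's method. Both constructions have $B$ disjoint \emph{cells} of types, indexed by $b$, and are parametrized by $\tau\in\{\pm1\}^B$ and $\delta\in(0,1]$. They have the following properties.
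\begin{itemize}
\item A type in cell $b$ values only outcome $b$. Its value is $2a$ with conditional probability $\pi_b=(1+\tau_b\delta)/2$, and $a$ otherwise, where $a\in\{1/4,1/2\}$. Types in no cell value nothing.
\item Each cell has probability at least $1/(eB)$, independently of $\tau$.
\item Flipping one $\tau_b$ changes the prior by squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2=\frac2B(1-\sqrt{1-\delta^2})\le2\delta^2/B$.
\end{itemize}

\paragraph{Part (1)}
For (i), use $\lceil\log_2k\rceil$ coordinates to write a uniformly random label $z\in\{1,\dots,k\}$ in binary. Given $z$, the remaining $d'\ge d/2$ coordinates are independent. Coordinate $i$ is $0$ with probability $1-1/d'$. Otherwise it is $1$ with probability $(1+\tau_{z,i}\delta)/2$ and $1/2$ with the remaining probability. This is a mixture of $k$ product distributions.

Cell $(z,i)$ consists of the types with label $z$ whose first nonzero remaining coordinate is $i$. Thus $B=kd'$, and this cell has probability $(1-1/d')^{i-1}/B\ge1/(eB)$. Let $V(v,(z,i))=v_i/2$ on that cell and $0$ on the rest of the support, so that $a=1/4$. Distinct points of the support are at distance at least $1/2$, and values lie in $[0,1/2]$. Hence each $V(\cdot,x)$ is $1$-Lipschitz on the support, and extends to a $1$-Lipschitz function from $\cO$ to $[0,1]$.

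For (ii), choose an item $i$ uniformly and give all other items value $0$. Draw $v_i$ from the law $\nu_i$ that puts mass $\pi_i$ at $1$ and the rest at $1/2$. Here $B=d$ and $a=1/2$. The prior has the form \eqref{eq:oom} with $\boldsymbol\omega=(1,0)$, $\boldsymbol\sigma=(0,1)^\top$ and
\[
\boldsymbol\Xi_i=\begin{pmatrix}\delta_0&\nu_i/d\\0&\delta_0\end{pmatrix},
\]
where $\delta_0$ is the point mass at zero.

\paragraph{Part (2)}
Fix a menu and a cell $b$. Let the low type pay $ay_b$ and receive outcome $b$ with probability $x$. Individual rationality gives $0\le y_b\le x\le1$. The high type could imitate the low type, so it pays at most
\[
ay_b+2a(1-x)\le2a-ay_b .
\]
The conditional revenue from the cell is therefore at most $2a\pi_b-a\tau_b\delta y_b$.

Now price each outcome $b$ at $2a$ if $\tau_b=1$ and at $a$ if $\tau_b=-1$. This menu attains the largest value of that bound in all cells at once. Consequently
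\[
\OPT(P)-\Rev^+(M,P)\ge\frac{a\delta}{eB}\sum_b\big|y_b-1_{\tau_b=-1}\big| .
\]
Take $\delta=\min\{1,\sqrt{B/(8n)}\}$. For neighbouring $\tau$, the laws of the sample have squared Hellinger distance at most $1/4$, and hence total variation distance at most $1/2$. For uniformly random $\tau$, every summand then has expectation at least $1/4$. The expected loss is at least $\delta/(16e)$, which proves both claims.

In construction (ii), suppose that the mechanism is individually rational with nonnegative payments, but only $\gamma$-truthful. The bound on the high type's payment then increases by $\gamma$. The expected loss is still at least $\delta/(16e)-\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{app:multi}

For the stated sample size we may assume that $K\ge2$ and $\lambda\le1$. By Theorem \ref{thm:prior}, with probability at least $1-\beta/2$ we have $\Delta(P_l,Q_l)\le\eta$ for all $l$. We condition on the first half of the data and assume this event. Put $h=2^{-J}$, so that $h\le1/n\le\eta^2$.

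\paragraph{Part (1)}
We first prove a property of the interfaces $I_c$. In this part, $A$ is any BIC mechanism with nonnegative interim utilities for arbitrary independent priors $Q_1,\dots,Q_N$. Let $R_l$ be the expected payment of bidder $l$. We claim that for every cost $c$, and under every prior within $\Delta$-distance $\eta$ of $Q_l$,
\begin{equation}\label{eq:interface}
\rev(I_c)-\mu_{I_c}c\ \ge\ R_l-w_lc-\lambda .
\end{equation}
Adding a constant to $c$ changes both sides equally, so we assume $\min c=0$.

For a report $y$, let $W(v,y)$ be its interim value to type $v$, and let $p(y)\le1$ be its interim price. The function
\[
u(v)=\max\Big\{0,\ \sup_y\big(W(v,y)-p(y)\big)\Big\}
\]
is $1$-Lipschitz. By incentive compatibility and individual rationality, $u(y)=W(y,y)-p(y)$ for $Q_l$-almost all $y$. Let $p(t)$ be the average of $p(y)$ under $Q_l(\cdot\mid t)$. Cubes have diameter $h$, so averaging gives
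\begin{equation}\label{eq:almostIC}
W_l(v,t)-p(t)\le u(v)\ \text{ for all }t,\qquad W_l(v,t)-p(t)\ge u(v)-2h\ \text{ if }v\in t .
\end{equation}

In the one-buyer problem that defines $I_c$, put $\pi(t)=p(t)-c(t)\le1$. Let $M_0$ consist of $(\emptyset,0)$ and the pairs $(t,\pi(t))$ with $\pi(t)\ge0$. The utility of such a pair is $W_l(v,t)-p(t)$. Suppose that $v\in t$ and $\pi(t)\ge0$, and that $v$ chooses an entry of list price $\pi'$ from $(1-\eta)M_0$. Then \eqref{eq:almostIC} gives
\[
u(v)+\eta\pi'\ge u(v)-2h+\eta\pi(t).
\]
Thus $\pi'\ge\pi(t)-2\eta$, and $v$ pays at least $\pi(t)-3\eta$. This lower bound is trivial if $\pi(t)<0$. The optimum of the one-buyer problem under $Q_l$ is therefore at least $R_l-w_lc-3\eta$.

The left side of \eqref{eq:interface} is the revenue of the discounted menu in that problem. The values $W_l(v,t)-c(t)$ satisfy Assumption \ref{as:value}, so Theorem \ref{thm:stable} applies. Since $11K+3\le13K$, this proves \eqref{eq:interface}.

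\paragraph{Part (2)}
Next we show that the mechanism of Step 2 satisfies
\begin{equation}\label{eq:bench}
\sum_lR_l\ge\OPT_{\rm BIC}-N\lambda .
\end{equation}
Let $A^*$ be any mechanism admitted by the benchmark for the true priors, with expected payments $R_l^*$. Define surrogates and their weights $w_l^*$ from $A^*$ and the $P_l$. We apply Part (1) with the roles of the true and estimated priors exchanged.

Interfaces restricted to the finite support of $Q_l$ are described by finitely many linear inequalities. The set $S$ of their pairs $(\rev(I),\mu_I)$ under $Q_l$ is therefore compact and convex. Suppose that $S$ misses the ray $\{(r,w_l^*):r\ge R_l^*-\lambda\}$. Strict separation gives $\alpha\ge0$ and a function $c$ with
\[
\alpha r-\mu c<\alpha(R_l^*-\lambda)-w_l^*c\qquad\text{for all }(r,\mu)\in S .
\]
By compactness we may increase $\alpha$ slightly, and so assume $\alpha>0$. This contradicts \eqref{eq:interface} for the cost $c/\alpha$.

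Each bidder thus has an interface with revenue at least $R_l^*-\lambda$ under $Q_l$ and surrogate law exactly $w_l^*$. Place these interfaces in front of $A^*$ and charge their prices. The reports passed to $A^*$ are independent with laws $P_l$, so every offer is worth exactly what its interface assumes. The resulting mechanism is feasible in Step 2. Taking the supremum over $A^*$ gives \eqref{eq:bench}.

\paragraph{Part (3)}
We now analyse Step 4 for bidder $l$. Let $\bar G_e(I)$ be the expectation of $G_e(I,v)$ under $v\sim P_l$. The weights $\theta_s$ and the interface $I^s$ are determined before $v^s$ is seen. For the cost $c$ used in round $s$, \eqref{eq:interface} gives
\[
\sum_e\theta_s(e)\bar G_e(I^s)=\theta_s(0)\big(R_l-\lambda-\rev(I^s)+\mu_{I^s}c-w_lc\big)\le0 .
\]
All the $G_e$ take values in $[-2,2]$. The regret bound for exponential weights \cite[Theorem 2.2]{CBL}, rescaled to this range, states that
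\[
\max_e\sum_sG_e(I^s,v^s)\le\sum_s\sum_e\theta_s(e)G_e(I^s,v^s)+\sqrt{8n\log|E_l|}.
\]
Apply the Azuma--Hoeffding inequality to each of the $|E_l|$ sums on the left and to the sum on the right. With probability at least $1-\beta/(2N)$, we obtain
\[
\max_e\bar G_e(\bar I_l)\le\zeta:=3\sqrt{\frac{8\log\big(2N(E+1)/\beta\big)}{n}},
\]
where $E=1+2N2^{JdN}$ is an upper bound on $|E_l|$. Thus $\zeta=\tilde O(\sqrt{Nd/n})$. With probability at least $1-\beta/2$, for all $l$ and all $\phi\in\Phi_l$,
\begin{equation}\label{eq:balanced}
\rev(\bar I_l)\ge R_l-\lambda-\zeta,\qquad|\mu_{\bar I_l}\phi-w_l\phi|\le\zeta .
\end{equation}

\paragraph{Part (4)}
It remains to examine the final mechanism. Fix a bidder $l$, a surrogate $t_l$, and a centre $y$ of a level-$J$ cube. Change the laws of the other bidders' surrogates from $w_{l'}$ to $\mu_{\bar I_{l'}}$, one bidder at a time. At each step, the value to $y$ is an average of functions in $\Phi_{l'}$, so it changes by at most $\zeta$ by \eqref{eq:balanced}. Every type is within $h$ of a centre. Hence, for every type and every report, the true expected value differs from the worth assumed by the interface by at most
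\[
\gamma=(N-1)\zeta+2h .
\]

Interfaces give nonnegative utility, so $a_l(v)\in[0,1]$. A truthful bidder therefore never pays more than the realized value, which is ex post individual rationality. The expected payment for any report is within $\gamma$ of its interface price. Expected utilities are thus within $2\gamma$ of those in the interface, and the mechanism is $4\gamma$-BIC. By \eqref{eq:bench} and \eqref{eq:balanced}, its revenue is at least
\[
\OPT_{\rm BIC}-N(2\lambda+\zeta+\gamma).
\]
We have $\lambda=\tilde O(\sqrt{\kappa d/n})$ and $\gamma+\zeta=\tilde O(N\sqrt{Nd/n})$. Both the incentive error and the revenue loss are therefore at most $\eps$ for a sample size $n=\tilde O\big(N^2d(\kappa+N^3)/\eps^2\big)$. \qed

\end{document}
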